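# A chain of tasks that balances badly for every large cycle time: worst-case analysis of the simple assembly line balancing problem type E

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the simple assembly line balancing problem type E (SALBP-E), the number of workstations and the cycle time are chosen together. We ask what this choice is worth in the worst case. If no task is longer than 1, any prescribed number of workstations can be balanced with a mean idle time below 1. One might expect a well-chosen number to halve this, but it need not. For every $\varepsilon>0$ there is a constant $C$ such that, for every total time $S$, a single chain of tasks forces a mean idle time of at least $1-\varepsilon$ for *all* numbers of workstations between $C\sqrt S$ and $S/C$. Likewise, there is one infinite list on which the mean waste per bin of Next Fit tends to 1 as the bin size grows. Our rate of convergence is logarithmic, and a polynomial rate would refute the arithmetic Kakeya conjecture. When tasks may be as long as the cycle time, the choice does help. As the minimum number of workstations grows, the worst ratio of the optimal line capacity to its standard lower bound tends to $1/(1+\ln r-r/2)$. Here $r$ is the ratio of the largest to the smallest admissible number of workstations, capped at $1.5186\ldots$

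*MSC:* 90C27, 90B30, 05D40, 11B25.

*Keywords:* Assembly line balancing, SALBP-E, worst-case analysis, Next Fit, probabilistic method.

## 1. Introduction

The simple assembly line balancing problem distributes tasks with precedence relations over a sequence of workstations. In type 1 the cycle time is given, and in type 2 the number of workstations is given. In type E the number of workstations may be chosen in a range $[m_{min},m_{max}]$, and its product with the cycle time, the line capacity, is minimised.

Work on SALBP-E has been mainly computational (Plans and Corominas, 1999; Wei and Chao, 2011; Esmaeilbeigi et al., 2015). Corominas et al. (2016) solve a type 2 problem for each admissible number of workstations, and use capacity bounds derived from Scholl (1999) that can differ by a factor of about 2. In 168 of their 256 instances, the best solution found has exactly $m_{min}$ workstations. This raises the question of what the rest of the range can be guaranteed to achieve.

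The classical worst-case results fix one of the two variables. Wee and Magazine (1982) and Queyranne (1985) analyse heuristics for a given cycle time, the latter also for short tasks. Johnson (1973) analyses Next Fit, which is optimal for a chain, with a given bin size. Bárány and Grinberg (2015) split any sequence of numbers in $[0,1]$ into a given number of blocks whose sums differ by at most 1. In all these cases the extremal instance is tailored to the given value. Friesen and Langston (1984) do let the bin size be chosen, but without precedence relations. We know of no instance in the literature that is nearly extremal for all large cycle times at once.

Our main result is that such an instance exists. We also determine how the worst-case gap of the capacity bound falls from 2 to $1.5186\ldots$ as the range widens.

Section 2 gives the terminology and states the results. Section 3 constructs the chain, Section 4 treats the capacity bound, and Section 5 concludes.

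## 2. Terminology, bounds and results

We use the following notation:

- $S$, $t_{max}$: the sum and the maximum of the task times, which are positive reals.
- $ct(m)$: the least cycle time attainable with $m$ workstations, some of which may be empty.
- $Z^*=\min\{m\cdot ct(m): m_{min}\le m\le m_{max}\}$: the optimal line capacity.
- $LB=\max(S,\ m_{min}t_{max})$: the lower bound $LB^Z$ of Corominas et al. (2016), without rounding.

A *chain* is an instance whose tasks are totally ordered. We view it as a partition of $[0,S]$ into intervals. A solution with $m$ workstations and cycle time $c$ is then a sequence of task ends $0=x_0\le\dots\le x_m=S$, called *cuts*, with $x_k-x_{k-1}\le c$.

*Next Fit* takes the tasks in a feasible order and opens a new workstation when the next task does not fit. If it needs more than $m$ workstations, then $S>(m-1)(c-t_{max})+c$. Hence every instance satisfies

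$$m\cdot ct(m)-S\le (m-1)\,t_{max}.\tag{1}$$

For short lines it is easy to make (1) tight for many $m$ at once. Place unit tasks at $[x,x+1]$ for all $x=k(S-1)/m$ with $1\le k<m\le\sqrt{S-1}$, and fill the gaps with tasks of length at most 1. If $c<(S-1)/m+1$, induction gives $x_k\le k(S-1)/m$ for $k<m$, so the last workstation overflows. For $m$ much larger than $\sqrt S$ there is no room for these tasks. Moreover, the cuts designed for $m$ workstations would balance $m+1$ workstations almost perfectly. The following theorem covers that range.

**Theorem 1.** *For every $\theta\in(0,1)$ there is $c_0$ with the following property. For every $S>0$ there is a chain with total time $S$ and $t_{max}\le1$ in which every solution with $m$ workstations and cycle time $c\ge c_0$ satisfies*

$$c\ \ge\ \frac{S}{m+2}+1-(\ln c)^{-\theta}.$$

For an infinite list of numbers in $(0,1]$ with divergent sum, let $I(c)$ be the lower limit, as $k\to\infty$, of the mean idle time of the first $k$ workstations of Next Fit with cycle time $c\ge1$. Clearly $I(c)\le1$. For unit tasks, $I(c)$ is the fractional part of $c$.

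**Corollary 2.**

*(a) For every $\varepsilon>0$ there is $C$ such that, for every $S$, some chain with total time $S$ and $t_{max}\le1$ has $m\cdot ct(m)-S\ge(1-\varepsilon)m$ for all integers $m\in[C\sqrt S,\,S/C]$.*

*(b) For every $\theta\in(0,1)$ there is an infinite list with $I(c)\ge1-(\ln c)^{-\theta}$ for all large real $c$.*

By (1), Next Fit with $m_{min}$ workstations already gives $Z^*<S+m_{min}$. By (a), no range inside $[C\sqrt S,S/C]$ can guarantee less than $S+(1-\varepsilon)m_{min}$.

For the second result, let $E(r)=1+\ln r-r/2$. This function increases on $[1,2]$. Let $r^*=1.5186\ldots$ be the root of $rE(r)=1$ in that interval.

**Theorem 3.**

*(a) Let $m_{min}\ge2$ and $r=\min(m_{max}/m_{min},r^*)$. Every instance has a solution, computable in polynomial time, with capacity at most*

$$\frac{LB}{E(r)-1/(2m_{min})}.$$

*(b) Let $r\in[1,r^*]$. For every large $m_{min}$ there is a chain with $Z^*/LB\ge1/E(r)-O(1/m_{min})$ when $m_{max}=\lfloor r\,m_{min}\rfloor$. If $r=r^*$, this holds for every $m_{max}\ge m_{min}$.*

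For $r=1,\ 1.1,\ 1.25$ and $r^*$, the values of $1/E(r)$ are $2,\ 1.834,\ 1.672$ and $1.519$.

## 3. A chain that is bad for every large cycle time

To obstruct a cycle time $c$, we place unit tasks near an arithmetic progression with difference slightly above $c-1$. There is room for all these progressions only if they share most of their points. We obtain the sharing from integers with many prime factors. This is the mechanism behind the theorem of Besicovitch (1935) and Erdős (1935) that few integers have a divisor in $(y,2y]$.

Two difficulties remain: some unit tasks will be missing, and a faster progression must overtake a slower one without disturbing it. Sections 3.1 to 3.3 build the chain, and Section 3.4 deals with both difficulties. Section 3.5 completes the proofs, and Section 3.6 discusses the error term.

### 3.1. Parameters and spacings

Fix $\gamma>0$ with $1-3\gamma>\theta$, and put $w_0=\lceil1004/\gamma\rceil$. A *level* is an integer $i\ge i_0$ with $2^i\le S$, where $i_0$ is large in terms of $\theta$ and $\gamma$. All $o(1)$ terms tend to zero as $i_0\to\infty$, uniformly in $S$ and the levels. Level $i$ handles the cycle times in $[A,2A)$ and has parameters

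$$A=2^i,\quad \delta=i^{-(1-3\gamma)},\quad H=i^3,\quad N=A^{1/100},\quad L=iA^2,\quad w=\lfloor i^\gamma\rfloor .$$

The parameters of a second level $i'$ are written $A'$, $H'$, and so on.

Let $\mathcal P$ be the set of primes in $(H,\exp(i^{1-2\gamma})]$. By Mertens' theorem,

$$\lambda:=\sum_{p\in\mathcal P}1/p=(1-2\gamma+o(1))\ln i .$$

Let $\sigma_k$ be the sum of $1/d$ over all products $d$ of $k$ distinct primes of $\mathcal P$. Then $(k+1)\sigma_{k+1}\le\lambda\sigma_k$, so $\sigma_{w+w_0}\le(\lambda/w)^{w_0}\sigma_w$.

The products of $w$ distinct primes of $\mathcal P$ are at most $\exp(i^{1-\gamma})$, so they occupy at most $i$ dyadic intervals. Choose one such interval $[y,2y)$ that carries at least $1/i$ of $\sigma_w$, and let $D$ be the set of products in it. Then $H/2<y\le A^{o(1)}$ and $|D|/y\ge\sigma_w/i$. Therefore

$$\sigma_{w+w_0}\le i^{-1003+o(1)}\,|D|/y.\tag{2}$$

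The next lemma is a standard random covering argument (compare Green and Ruzsa, 2019).

**Lemma 4.** *There is a set $T\subset[A/(4y),3A/y]$ of multiples of $\delta/(2y)$ such that:*

*(i) for every $c\in[A,2A)$ there are $\tau\in T$ and $d\in D$ with $c-1+2\delta\le\tau d\le c-1+4\delta$;*

*(ii) $\sigma_{w+w_0}\sum_{\tau\in T}1/\tau\le i^{-1000}$.*

*Proof.* Let $\Gamma$ be the set of all multiples of $\delta/(2y)$ in the stated interval, so $|\Gamma|\le6A/\delta$. Let $g\in[A-1,2A]$ be a multiple of $\delta$. For each $d\in D$, some $\tau\in\Gamma$ has $\tau d\in[g,g+\delta]$. Distinct $d$ give distinct $\tau$, because $\tau>\delta$.

Draw $\lceil2i|\Gamma|/|D|\rceil\le13iA/(\delta|D|)$ elements of $\Gamma$ independently and uniformly. A given $g$ is missed with probability at most $e^{-2i}$, and there are at most $2A/\delta$ values of $g$. So some draw $T$ serves every $g$, which gives (i). By (2), the left side of (ii) is at most $i^{-1003+o(1)}\cdot52i/\delta\le i^{-1000}$. ∎

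Every $\tau\in T$ satisfies $A^{1-o(1)}\le\tau\le A$, and $\tau d\le6A$ for all $d\in D$.

### 3.2. Random combs

At each level, split $[0,S)$ into half-open *epochs* of length $L$, the last of which may be shorter. A *comb* consists of a level, one of its epochs and a spacing $\tau\in T$. Each comb receives a uniform shift $s\in[0,\tau)$ and a uniform residue $r_p$ modulo each $p\in\mathcal P$. All these choices are independent. We attach the following objects to a comb:

- Its *teeth* are the points $q=s+n\tau$, $n\in\mathbb Z$, whose *zone* $[q,q+24H]$ lies in the epoch.
- The *core* of this tooth is $[q,q+4H]$, and its *phase* is $\varphi=q-n\delta/y$.
- The tooth is *marked* if $n\equiv r_p \pmod p$ for at least $w+w_0$ primes $p\in\mathcal P$.
- For $d\in D$, the *$d$-track* consists of the teeth with $n\equiv r_p\pmod p$ for all $p\mid d$. Its consecutive teeth are $\tau d$ apart.

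An index $n$ is marked with probability at most $\sigma_{w+w_0}$, independently of $s$. By Lemma 4(ii), for every interval of length $\ell$,

$$\mathbb E\,\#\{\text{marked teeth of level } i \text{ in the interval}\}\le \ell\, i^{-1000}.\tag{3}$$

Two distinct combs $F,G$ with spacings $\tau,\tau'$ are *resonant* if there are coprime positive integers $a,b$ with

$$\max(a,\ b,\ |a\tau-b\tau'|)\le\min(N,N').$$

Fix such $a,b$ for each resonant pair. We call $F$ the *faster* and $G$ the *slower* comb if $a\tau>b\tau'$, and break ties arbitrarily.

Resonance implies $\tau/(2N)\le\tau'\le2NA$, and hence

$$A^{0.98}\le\tau'\le A'\le A^{1.02},\qquad H'\le2H.\tag{4}$$

Given $F$, $a$, $b$ and $i'$, the spacing $\tau'$ lies in an interval of length at most $2N$ and on a grid of mesh $A^{-o(1)}$. So the combs resonant with $F$ have at most $N^3A^{o(1)}\le N^4$ different pairs (level, spacing).

A *contact* is a pair of teeth of two resonant combs whose zones meet. For distinct combs $G_1,G_2$ resonant with $F$, the *bad event* $B(F;G_1,G_2)$ is that $F$ has a tooth in contact with $G_1$ and a tooth in contact with $G_2$, at distance at most $NA$ from each other. The two teeth may coincide.

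**Lemma 5.** *With positive probability no bad event occurs. Let $\mathbb P^*$ be the probability conditioned on this. Then $\mathbb P^*(X)\le2^k\,\mathbb P(X)$ for every event $X$ determined by the random data of $k$ combs.*

*Proof.* We use the local lemma of Erdős and Lovász in the following form (Haeupler et al., 2011, Theorems 1.1 and 2.1). Suppose that finitely many bad events are determined by independent variables. Suppose also that numbers $z_B\in(0,1)$ satisfy $\mathbb P(B)\le z_B\prod(1-z_{B'})$, where $B'$ runs over the other bad events sharing a variable with $B$. Then all bad events are avoided with positive probability. Conditioning on this multiplies $\mathbb P(X)$ by at most $\prod(1-z_B)^{-1}$, where $B$ runs over the bad events sharing a variable with $X$.

Treat the data of each comb as one variable, and discard null events. It suffices to show that the bad events involving any one comb have total probability at most $1/16$. For then we may take $z_B=8\,\mathbb P(B)$, and each comb accounts for a factor of at least $1/2$ in the products.

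Fix $F$. Cover its epoch by at most $A$ intervals of length $2NA$, so that any two of its points at distance at most $NA$ lie in a common interval. Each interval contains at most $N^2$ teeth of $F$. Given the data of $F$, a resonant comb is in contact with one of these teeth with probability at most $72HN^2/\tau'\le A^{-0.95}$. At most $2N^4$ resonant combs have an epoch close enough to the interval to do so. Hence

$$\sum_{G_1,G_2}\mathbb P(B(F;G_1,G_2))\le A\cdot4N^8A^{-1.9}\le A^{-0.8}.$$

The comb $F$ also appears in events $B(G;F,\cdot)$, where $G$ is resonant with $F$ and their epochs meet. By (4), there are at most $N^4(iA^{0.04}+2)\le A^{0.1}$ such $G$, and each contributes at most $A^{-0.78}$. The total is below $1/16$. ∎

### 3.3. The chain

Assume that no bad event occurs. Each tooth then belongs to at most one contact: two contacts with different combs would be a bad event, and two with the same comb would force $\tau'\le72H$.

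The *territory* of a tooth that is in no contact is its whole zone. In a contact, the territory of the slower comb's tooth is its core. The territory of the faster comb's tooth is its zone with the interior of the other tooth's core removed.

A tooth of $F$ is *spoiled* if its zone meets the zone of a marked tooth of another comb that is not resonant with $F$ and has the same or a higher level. A tooth is *active* if it is marked and not spoiled.

For each active tooth with phase $\varphi$, we declare as tasks all intervals $[x,x+1]$ with $x\in\varphi+\mathbb Z$ that lie in its territory. These tasks do not overlap. Indeed, zones of one comb are disjoint, territories in a contact have disjoint interiors, and active teeth of non-resonant combs have disjoint zones. Divide the rest of $[0,S]$ into tasks of length at most 1. This defines the chain.

A *run* is a set of at most $H$ consecutive teeth of a track. An epoch is *sound* if every run in each of its combs has at most $\delta H/2$ inactive teeth.

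**Lemma 6.** *An epoch of level $i$ is unsound with $\mathbb P^*$-probability at most $A^{-3}$.*

*Proof.* Put $j=\lceil\delta H/4\rceil\ge i^2/4$. In an unsound epoch, some run has $j$ unmarked teeth or $j$ spoiled teeth. The indices of a run are among $n,n+d,\dots,n+(H-1)d$, and there are at most $A^3$ choices of $(\tau,d,n)$. Fix one, and let $F$ be its comb.

*Unmarked teeth.* Condition on $n\equiv r_p \pmod p$ for all $p\mid d$, and fix $j$ of the $H$ indices. They are distinct modulo each $p\in\mathcal P$ with $p\nmid d$, since $p>H$. Let $Y$ count the primes $p\nmid d$ for which $r_p$ is congruent to one of them. As $\sum_{p\mid d}1/p\le w/H\le1$,

$$\mathbb E\,\lambda^{-Y}=\prod_{p\nmid d}\Big(1-\frac{j(1-1/\lambda)}{p}\Big)\le e^{-j(\lambda-2)}.$$

If all $j$ indices are unmarked, then $Y<jw_0$. By Markov's inequality, this has probability at most $(\lambda^{w_0}e^{2-\lambda})^j$. Now $\lambda^{w_0}e^{2-\lambda}=i^{-(1-2\gamma)+o(1)}=o(\delta)$ and $\binom Hj\le(4e/\delta)^j$. So $j$ unmarked teeth occur with probability at most $2^{-j}$, and with $\mathbb P^*$-probability at most $2^{1-j}$.

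*Spoiling by levels $i'>N$.* By (3) and Lemma 5, the $\mathbb P^*$-probability that the zone of any marked tooth of these levels meets the epoch is at most

$$2\sum_{i'>N}(L+24i'^3)\,i'^{-1000}\le A^{-7}.$$

*Spoiling by levels $i\le i'\le N$.* We claim that a non-resonant comb $G$ of such a level spoils at most one tooth of the run. Suppose it spoils two, at distance $a\tau\le6HA$. Then $|a\tau-b\tau'|\le48H'\le48N^3<\tau$ for some integer $b$. Thus $b\ge1$ and $b\tau'\le7HA$, so $i'\le2i$. It follows that $a$, $b$ and $48H'$ are all $A^{o(1)}$, hence at most $N$. Dividing by $\gcd(a,b)$ shows that $G$ is resonant with $F$, a contradiction.

So $j$ teeth spoiled in this way require $j$ distinct combs, each with a marked tooth within $24H'$ of one of the $H$ points $s+(n+kd)\tau$. Given the data of $F$, these events are independent over the combs. By (3), their probabilities sum to at most $48H\sum_{i'\ge i}i'^{-997}\le1/4$. Summing over all sets of $j$ combs and applying Lemma 5 gives $\mathbb P^*$-probability at most $2^{j+1}4^{-j}=2^{1-j}$.

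The total is at most $A^32^{2-j}+A^{-7}\le A^{-3}$. ∎

By Markov's inequality, the $\mathbb P^*$-probability that more than a fraction $A^{-2}$ of the epochs of level $i$ are unsound is at most $2^{-i}$. These probabilities sum to less than 1. We fix an outcome with no bad event in which, at every level, the unsound fraction is at most $A^{-2}$.

### 3.4. A track holds back every solution

**Lemma 7.** *Let $c\in[A,2A)$, and take $\tau,d$ from Lemma 4(i). Let $F$ be the comb with spacing $\tau$ in a sound epoch, and let $q_0<\dots<q_K$ be its $d$-track. If $x_0\le x_1\le\cdots$ are task ends with $x_0\le q_0$ and $x_k-x_{k-1}\le c$, then $x_k\le q_k+24H$ for all $k\le K$.*

*Proof.* Put $v=\tau d$ and $\alpha=\delta d/y\in[\delta,2\delta)$. The phases $\varphi_k$ of the teeth $q_k$ increase by $v-\alpha>c-1$ at each step. Let $q_k+e_k$ be the least element of $\varphi_k+\mathbb Z$ that is at least $x_k$. Then $e_0<1$, and it suffices to bound $e_k$.

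*One step.* The point $q_k+e_{k-1}-\alpha$ belongs to $\varphi_k+\mathbb Z$, and

$$x_k\le q_{k-1}+e_{k-1}+c<(q_k+e_{k-1}-\alpha)+1.$$

So $e_k\le e_{k-1}-\alpha+1$ in every case.

Suppose that $q_k$ is active and that its territory contains $q_k+[\beta,\beta']$, where $\beta'\ge\max(\beta+2,\ e_{k-1}+1)$. Let $x$ be the least element of $\varphi_k+\mathbb Z$ that is at least $q_k+\max(e_{k-1}-\alpha,\beta)$. Then $[x,x+1]$ is a task and $x_k<x+1$. Since $x_k$ is a task end, $x_k\le x$. In this case, therefore,

$$e_k\le\max(e_{k-1}-\alpha,\ \beta+1).$$

*Many steps.* Suppose that the territory of $q_k$ contains $q_k+[\beta,\beta']$ for $k_1<k\le k_2$. Suppose also that $e_{k_1}\le\beta+1+f$, where $f\ge0$ and $\beta+f+H+2\le\beta'$. We claim that

$$e_k\le\beta+1+H+\max\big(0,\ f-\delta(k-k_1)/2\big)\qquad(k_1\le k\le k_2).\tag{5}$$

Put $f_k=\max(0,e_k-\beta-1)$. Let $u_k$ be 1 if $q_k$ is inactive and 0 otherwise. As long as (5) holds at $k-1$, we have $e_{k-1}+1\le\beta'$, so the one-step bounds give

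$$f_k\le\max(0,\ f_{k-1}+u_k-\delta).$$

By soundness, any $\ell$ consecutive terms $u_k-\delta$ sum to at most $H-\delta\ell/2$. Unrolling the recursion proves (5) at $k$, and the claim follows by induction.

*Overtaking.* Call $k$ *critical* if the territory of $q_k$ does not contain its core. This means that $q=q_k$ is in contact with a tooth $q'$ of a slower comb $G$, and that the *offset* $q'-q$ lies in $(-4H',4H)$.

Let $a,b$ be the integers fixed for the pair $F,G$. The contacts of the form $(q+la\tau,\ q'+lb\tau')$, $l\in\mathbb Z$, make up an *encounter*. The values of $l$ that occur form an interval. The offset is non-increasing in $l$, because $F$ is the faster comb.

We claim that any contact of a tooth of $F$ within $NA$ of a tooth of $F$ in the encounter belongs to the encounter. Its partner comb is $G$, since no bad event occurs. So it differs from a contact of the encounter by $(n\tau,n'\tau')$, with $|n|\le N^2$ and $|n\tau-n'\tau'|\le72H$. Hence

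$$|nb-n'a|\,\tau'\le a|n\tau-n'\tau'|+|n|\,|a\tau-b\tau'|\le72HN+N^3<\tau'.$$

Thus $nb=n'a$, and $(n,n')$ is a multiple of $(a,b)$, as claimed. Consecutive teeth of $F$ in the encounter are $a\tau\le NA$ apart. So the claim covers every tooth of $F$ from the start of the encounter until $NA$ after its end.

Let $k'$ be a critical index, and let $k''$ be the last critical index of the same encounter. Put $R=\lceil26H/\delta\rceil$, so that $Rv\le NA$. The claim has two consequences:

- If $k'\le k\le k''$, any contact of $q_k$ has offset below $4H$. By (4), the territory contains $q_k+[12H,24H]$.
- If $k''<k\le k''+R$, any contact of $q_k$ has offset below $4H$ and is not critical. Its offset is thus at most $-4H'$, and the territory is the whole zone.

*Conclusion.* Start at an index where $e_k\le H+1$, as is the case for $k=0$. Let $k'$ be the next critical index, and apply (5) three times:

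| Indices | $[\beta,\beta']$ | $f$ | Bound on $e_k$ |
|---|---|---|---|
| up to $k'-1$ | $[0,4H]$ | $H$ | $2H+1$ |
| $k'$ to $k''$ | $[12H,24H]$ | $0$ | $13H+1$ |
| $k''+1$ to $k''+R$ | $[0,24H]$ | $13H$ | $14H+1$ |

At $k=k''+R$, inequality (5) gives $e_k\le H+1$ again. We repeat this until the track ends, and find that $e_k\le14H+1$ throughout. ∎

### 3.5. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Take $c_0=2^{i_0}$, and consider a solution with $m$ workstations and cycle time $c\ge c_0$. If $c>S$, the assertion is trivial. Otherwise $c\in[A,2A)$ for some level. Let $v=\tau d\le c-1+4\delta$ be as in Lemma 7, and put $x_k=S$ for $k>m$.

In a sound epoch $[X,X+\ell)$, the track has at least $\ell/v-2$ teeth. Apply Lemma 7, starting from the last cut that is at most $X$. It shows that at least $\ell/v-3$ of the cuts $x_1,\dots,x_{m-1}$ lie in $(X,X+\ell)$.

There are at most $S/L+1$ epochs. If any is unsound, there are at least $A^2$ epochs, so $S>L$. The unsound epochs therefore have total length at most $2S/A^2$. Hence

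$$m-1\ge\frac{S(1-2/A^2)}{v}-\frac{3S}{L}-3,\qquad\text{so}\qquad m+2\ge\frac Sv\Big(1-\frac7{iA}\Big).$$

It follows that $S/(m+2)\le v+16/i\le c-1+5\delta$. Finally, $5\delta\le i^{-\theta}\le(\ln c)^{-\theta}$. ∎

*Proof of Corollary 2.* (a) In the stated range, $ct(m)\ge S/m\ge C$ and $S/m-S/(m+2)\le2/C^2$. Apply Theorem 1 with $\theta=1/2$ and take $C$ large.

(b) Concatenate the chains of Theorem 1 for $S=1,2,3,\dots$ Suppose that the first $k$ workstations of Next Fit have total load $X$. They cover $O(\sqrt X)$ complete chains, whose total length is $X-O(\sqrt X)$. Applying Theorem 1 to each of these chains gives

$$k\ge \frac{X}{c-1+(\ln c)^{-\theta}}-O(\sqrt X).$$

The mean idle time is $c-X/k$, and the assertion follows as $k\to\infty$. ∎

### 3.6. The error term

Let $F_k(n)$ be the least size of a set of integers that contains $k$-term arithmetic progressions with $n$ different common differences. The arithmetic Kakeya conjecture of Katz and Tao is equivalent to the following statement (Green and Ruzsa, 2019, Conjecture 1′): for every $\eta>0$ there is $k$ such that $F_k(n)\ge n^{1-\eta}$ for all large $n$.

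**Proposition 8.** *Assume the arithmetic Kakeya conjecture. For every $\kappa>0$ and every list in $(0,1]$ with divergent sum, there are arbitrarily large $c$ with $I(c)<1-c^{-\kappa}$.*

*Proof.* Suppose not. Fix $k$, take a large integer $A$, and put $M=\lfloor A^\kappa\rfloor$. Consider the $AM$ multiples $c$ of $1/M$ in $[A,2A)$. Each Next Fit load exceeds $c-1$, and we call the difference its *excess*. For each of these $c$, the upper limit of the mean excess is at most $1/M$.

Split $[0,\infty)$ into segments of length $2(k+2)A$. For each $c$, every segment contains at least $k$ whole workstations, and the first $J$ segments contain at most $3(k+2)J$. Put $B=8(k+2)$. By averaging, there is a segment in which, for at least half of the values $c$, the whole workstations have total excess at most $B/M<1/2$.

For each such $c$, the right ends of $k$ consecutive workstations lie within $B/M$ of a progression with difference $c-1$. Each of these ends starts a task longer than $1/2$, since that task did not fit. The set $X$ of left ends of such tasks in the segment has $O_k(A)$ elements. The integers within $B+1$ of the set $MX$ contain a $k$-term progression with difference $M(c-1)$.

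Therefore $F_k(\lceil AM/2\rceil)=O_k(A)$ for every $k$. This contradicts the conjecture when $(1+\kappa)(1-\eta)>1$. ∎

## 4. The worst-case gap of the capacity bound

In this section we write $a=m_{min}$. Section 4.1 gives the procedure, and Section 4.2 the matching instances.

### 4.1. A pairing procedure

*Proof of Theorem 3(a).* Rescale so that $LB=a$. Then $S\le a$ and $t_{max}\le1$. Run Next Fit with cycle time 1 on any feasible order of the tasks, and let $\nu$ be the number of workstations. If $\nu\le a$, capacity $a$ is attained, so assume that $\nu>a$.

Pair the first workstation with the second, the third with the fourth, and so on. This gives $h=\lfloor\nu/2\rfloor$ pairs, with sorted loads $1<u_1\le\dots\le u_h\le2$. Since $h<S\le a$, we have $\nu<2a$ and $\nu-a\le h$. Put $u_0=1$ and $b=\min(m_{max},\nu)$.

For $a\le m\le b$, merging each of the $\nu-m$ lightest pairs gives $m$ workstations with cycle time at most $u_{\nu-m}$. The procedure returns the best of these solutions. Its capacity is at most $Z=\min_{a\le m\le b} m\,u_{\nu-m}$, and $Z\le2a$.

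If $b=\nu\le r^*a$, then $Z\le\nu\le a/E(r^*)\le a/E(r)$, and we are done. Otherwise $r\le b/a<2$. We bound the loads in three groups:

- $u_k\ge1\ge Z/(2a)$ for $k\le\nu-b$;
- $u_{\nu-m}\ge Z/m$ for $a\le m<b$;
- $u_k\ge u_{\nu-a}\ge Z/a$ for $k>\nu-a$.

Adding these bounds and using $h\ge(\nu-1)/2$, we obtain

$$\frac aZ\ \ge\ \frac SZ\ \ge\ \frac{\nu-b}{2a}+\sum_{m=a}^{b-1}\frac1m+\frac{h-\nu+a}{a}\ \ge\ E(b/a)-\frac1{2a}\ \ge\ E(r)-\frac1{2a}.\qquad∎$$

### 4.2. Matching instances

*Proof of Theorem 3(b).* Put $\rho=1/E(r)$, so that $r\le\rho\le2$. Let $\nu=2h$ be the even integer in $(ra,ra+2]$. For large $a$ we have $h\le a$. Define the non-decreasing sequence

$$u_k=\max\Big(1+\frac1a,\ \frac{\rho a}{\max(a,\nu-k)}\Big)\in(1,2],\qquad k=1,\dots,h.$$

Take the chain with task times $1,\ u_1-1,\ 1,\ u_2-1,\ \dots,\ 1,\ u_h-1$.

If $c<2$, the $h$ tasks in odd positions need distinct workstations. The task $u_k-1$ needs its own workstation whenever $u_k>c$. So for $a\le m<\nu$ we have $ct(m)\ge u_{\nu-m}\ge\rho a/m$. Values $m\ge\nu$ are admissible only when $r=r^*$, and then $m\cdot ct(m)\ge\nu>r^*a=\rho a$. Hence $Z^*\ge\rho a$.

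The outer maximum in the definition of $u_k$ adds at most $2/a$ to each term. Therefore

$$S=\sum_{k=1}^h u_k=\rho a\Big(\sum_{m=a}^{\nu-1}\frac1m+\frac{a-h}{a}\Big)+O(1)=\rho aE(r)+O(1)=a+O(1).$$

Since $t_{max}=1$, we get $LB=a+O(1)$, and the assertion follows. ∎

## 5. Conclusions and future research

The worst-case value of the choice in SALBP-E depends on the length of the tasks. When they can be as long as the cycle time, a range with ratio 1.52 lowers the asymptotic gap of the capacity bound from 2 to 1.519, and a wider range gains nothing more. When the tasks are short and the line is long, the idle-time bound (1) is asymptotically attained for all cycle times by one chain.

The constant $c_0$ is enormous, so Theorem 1 limits what can be guaranteed and says nothing about benchmark instances. Three questions remain open:

- Can one chain also cover the numbers of workstations below $C\sqrt S$, including those of order $\sqrt S$?
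- What is the true order of the error term? Even under the arithmetic Kakeya conjecture, we have excluded only a power of $c$.
- What is the exact guarantee when the cycle time is a moderate multiple of $t_{max}$?
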